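\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Uo}{\mathring{\mathcal{U}}}
\newcommand{\G}{\Gamma}
\newcommand{\ub}{\overline{u}}

\title{The Ritz-Lagrange method for functionals with uniformly monotone derivative:\\ a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Jovanovic and Koshkin that underlies the multidimensional Ritz-Lagrange method. In this method the essential boundary conditions are relaxed by testing them against the first $s$ members of a complete system of weights. Suppose that a Gateaux differentiable functional on a Banach space grows at infinity and has a uniformly monotone derivative on one of the relaxed subspaces. The theorem says that the relaxed minimizers then converge in norm to the exact one as $s\to\infty$, and that the minimal values converge as well. We obtain existence, uniqueness and convergence from one inequality, proved by cutting a segment into three equal parts. The argument uses no weak topology, variational equations or annihilators. For completeness we also prove, by classical means, the companion theorem on finitely many boundary conditions in a reflexive space.
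\end{abstract}

\section{Introduction}\label{s1}

A variational problem with homogeneous essential boundary conditions asks for the minimum of a functional $J$ on the kernel $\Uo$ of a bounded linear operator $\G:\U\to\V$. The classical Ritz method draws its trial functions from this kernel. The Ritz-Lagrange method of Jovanovic and Koshkin \cite{JK} draws them from all of $\U$, and imposes the boundary conditions through multipliers. On an interval there are finitely many conditions, and convergence reduces to the classical theory \cite[Theorem 1]{JK}. In higher dimensions there are infinitely many. One then picks a complete system $\{\psi_j\}$ in $\V^*$ and works on the larger subspaces
\begin{equation}\label{Us}
\Uo_s:=\{u\in\U\mid\langle\psi_j,\G u\rangle=0,\ 1\le j\le s\}.
\end{equation}
The main result of \cite{JK}, its Theorem 2, justifies this relaxation. If $J$ is Gateaux differentiable, and on some $\Uo_{s_0}$ it grows at infinity and has a uniformly monotone derivative, then its minimizers $\ub_s$ on $\Uo_s$ converge in norm to its minimizer $\ub$ on $\Uo$.

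How much functional analysis does this take? The proof in \cite{JK} starts with the minimizers in hand, as supplied by the usual weak compactness argument. It bounds them in norm and combines their variational equations. It then identifies the annihilator of $\Uo$ by the Hahn-Banach theorem and reflexivity, and approximates $J'(\ub)$ by combinations of the $\G^*\psi_j$. A second route comes from the theory of varying convex constraints that goes back to Mosco \cite{Mos}. The closest general result known to us is due to Borwein and Lewis \cite[Theorem 2.9(ii)]{BL}, see also \cite[Fact 2.19]{BY}. On this route one extracts a weak limit, identifies it by weak lower semicontinuity, and then improves weak convergence to norm convergence. The annihilator is avoided, but weak compactness is needed both for existence and for convergence.

We replace all of these steps with the inequality
$$
c\big(\tfrac13\|u-v\|\big)\le J(u)+J(v)-2\inf_{\Uo_s}J,\qquad u,v\in\Uo_s,\quad s\ge s_0,
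$$
where $c$ is the modulus of monotonicity of $J'$. The infima form a bounded monotone sequence of numbers, so the inequality makes almost minimizers a Cauchy sequence, and its limit is the solution. No existence or compactness theorem is quoted.

The ideas behind this argument are old. Showing that a minimizing sequence is Cauchy is the classical way to prove the projection theorem in Hilbert space, and the version for decreasing convex sets is a textbook exercise \cite[Exercise 5.5]{Bre}. Convergence of minimizing sequences for uniformly convex functionals goes back at least to Levitin and Polyak \cite{LP}. It is also well known that uniform monotonicity of the derivative implies uniform convexity \cite{Zal,AP}, which is usually shown by integrating along a segment. Our inequality is a variant of this fact that needs no integration. What we offer is its one-line derivation, and the observation that it yields the whole of the main theorem of \cite{JK}, existence included.

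Section \ref{s2} displays the mechanism in an example that can be solved explicitly. Section \ref{s3} fixes the terminology and treats finitely many boundary conditions, where we claim no novelty. Section \ref{s4} states the main theorem and a consequence for the trial solutions, and Conclusions follow. The proofs are in the Appendix. That of the main theorem uses no earlier result except the tangent inequality, Eq.\eqref{Tan}, and can be read first.

\section{A model example}\label{s2}

This section is motivation only, and the proofs do not depend on it.

\textbf{Problem 1.} Let $\Omega$ be the unit disk and let $f$ be smooth on its closure. Minimize $J(u)=\int_\Omega\frac12|\nabla u|^2+fu\,dxdy$ over $u\in W_2^1(\Omega)$ subject to $u=0$ on $\partial\Omega$.

The solution satisfies $\nabla^2\ub=f$. Let $a_k,b_k$ be the cosine and sine coefficients of its outward normal derivative. As weights take $1,\cos\theta,\sin\theta,\dots,\cos n\theta,\sin n\theta$, so that $s=2n+1$. Then, in polar coordinates,
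$$
\ub_s=\ub-\sum_{k>n}\frac{r^k}{k}\,(a_k\cos k\theta+b_k\sin k\theta).
$$
Indeed, this function belongs to $\Uo_s$, solves the same equation, and has a normal derivative in the span of the weights. By Green's formula the first variation of $J$ at it vanishes on $\Uo_s$, and therefore
$$
J(v)-J(\ub_s)=\frac12\int_\Omega|\nabla(v-\ub_s)|^2\,dxdy\qquad\text{for all }v\in\Uo_s.
$$
We may substitute any later minimizer for $v$. So \emph{the distance between the gradients of two relaxed minimizers is controlled by the difference of the two minimal values}. These values are nondecreasing and do not exceed $J(0)$. Hence the gradients form a Cauchy sequence in $L_2$, for a reason that does not involve the explicit series. For a functional that is not quadratic the identity is lost, but an inequality will serve equally well.

\section{Convexity and convergence}\label{s3}

Throughout, $\U$ and $\V$ are real Banach spaces, $\G:\U\to\V$ is bounded and linear, and $\Uo:=\ker\G$. A system is {\sf complete} if its linear span is dense. A functional $J:\U\to\R$ {\sf grows at infinity} on a subspace if $J(u)\to\infty$ as $\|u\|\to\infty$ in that subspace. It is {\sf Gateaux differentiable} if for each $u$ there is $J'(u)\in\U^*$ with $\frac{d}{dt}J(u+th)\big|_{t=0}=\langle J'(u),h\rangle$ for all $h\in\U$.

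Suppose $J'$ is monotone on a subspace, i.e. $\langle J'(u)-J'(v),u-v\rangle\ge0$ there. This says exactly that $g(t):=J(u+t(v-u))$ has a nondecreasing derivative for all $u,v$ in the subspace, so it is equivalent to convexity of $J$ on it. The mean value theorem gives $g(1)-g(0)\ge g'(0)$, which is the {\sf tangent inequality}
\begin{equation}\label{Tan}
\langle J'(u),v-u\rangle\le J(v)-J(u).
\end{equation}

Let $\{\phi_i\}$ be a complete system in $\U$, let $\U^{(N)}$ be the span of $\phi_1,\dots,\phi_N$, and put $\Uo^{(N)}:=\U^{(N)}\cap\Uo$. When $\V=\R^s$ the Ritz-Lagrange trial solutions are the minimizers of $J$ on $\Uo^{(N)}$, and the multipliers are the means of computing them. These subspaces are large enough, by a classical fact about finite codimension \cite{GK} that is proved by induction on $s$ in \cite[Lemma 1]{JK}.

\begin{lemma}\label{Dense}
If $\V=\R^s$ and $\{\phi_i\}$ is complete in $\U$, then $\bigcup_N\Uo^{(N)}$ is dense in $\Uo$.
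\end{lemma}

The usual argument for the Ritz method now gives \cite[Theorem 1]{JK}. Here only convexity is assumed and the conclusion is weak convergence, so we do use weak compactness.

\begin{theorem}\label{Finite}
Let $\U$ be reflexive, $\V=\R^s$, and $\{\phi_i\}$ complete in $\U$. Let $J$ be continuous or Gateaux differentiable, and suppose that on $\Uo$ it is convex and grows at infinity. Then $J$ attains its minimum on $\Uo$ and on every $\Uo^{(N)}$. For any choice of minimizers $u^{(N)}\in\Uo^{(N)}$ we have $J(u^{(N)})\to\min_{\Uo}J$, and a subsequence of $u^{(N)}$ converges weakly to a minimizer on $\Uo$. If the convexity on $\Uo$ is strict, then all these minimizers are unique and the whole sequence converges weakly.
\end{theorem}

\section{Convergence in higher dimensions}\label{s4}

Now let $\V$ be arbitrary, let $\{\psi_j\}$ be complete in $\V^*$, and define $\Uo_s$ by Eq.\eqref{Us}. These subspaces are closed. An element of $\V$ annihilated by all $\psi_j$ is annihilated by all of $\V^*$, and so is zero. Thus
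\begin{equation}\label{Chain}
\Uo_1\supset\Uo_2\supset\cdots,\qquad\bigcap_s\Uo_s=\Uo.
\end{equation}
Nothing else about $\G$ or the weights enters the proof of the main theorem.

The derivative $J'$ is {\sf uniformly monotone} on a subspace if for all $u,v$ in it
\begin{equation}\label{Umon}
\langle J'(u)-J'(v),u-v\rangle\ge c(\|u-v\|),
\end{equation}
where $c:[0,\infty)\to[0,\infty)$ is nondecreasing and $c(t)>0$ for $t>0$. This includes the continuous increasing moduli of \cite{JK}. The standing assumptions made there, that $\U$ is reflexive and that $J$ is convex and continuous on all of $\U$, will not be used.

\begin{theorem}\label{Main}
Let $J:\U\to\R$ be Gateaux differentiable and let $\{\psi_j\}$ be complete in $\V^*$. Suppose that on some $\Uo_{s_0}$ the functional $J$ grows at infinity and satisfies Eq.\eqref{Umon}. Then $J$ has a unique minimizer $\ub$ on $\Uo$ and a unique minimizer $\ub_s$ on each $\Uo_s$ with $s\ge s_0$, and
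$$
\|\ub_s-\ub\|\xrightarrow[s\to\infty]{}0,\qquad J(\ub_s)\xrightarrow[s\to\infty]{}J(\ub).
$$
More generally, $\|u_s-\ub\|\to0$ for any $u_s\in\Uo_s$ such that $J(u_s)-\inf_{\Uo_s}J\to0$.
\end{theorem}

This is \cite[Theorem 2]{JK} with uniqueness and the last sentence added. That sentence is what the proof establishes first. \emph{Almost minimizers exist by the definition of infimum, so no existence theory has to precede the convergence argument.}

Almost minimizers are also what the method computes, since it minimizes $J$ only on the finite dimensional spaces $\Uo_s^{(N)}:=\U^{(N)}\cap\Uo_s$. As pointed out in \cite{JK}, convergence can fail if $N$ is too small compared to $s$. The next statement says what is required of $N$.

\begin{corollary}\label{Double}
Under the assumptions of Theorem \ref{Main} let $\{\phi_i\}$ be complete in $\U$. Then for $s\ge s_0$ the functional $J$ has a unique minimizer $u_s^{(N)}$ on $\Uo_s^{(N)}$, and $\|u_s^{(N)}-\ub_s\|\to0$ as $N\to\infty$. For a sequence of positive integers $N_s$ we have $\|u_s^{(N_s)}-\ub\|\to0$ if and only if $\operatorname{dist}\big(\ub,\Uo_s^{(N_s)}\big)\to0$.
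\end{corollary}

\section{Conclusions}\label{s5}

We reproved both convergence theorems of \cite{JK} without adding to their assumptions. Under the hypotheses of Theorem \ref{Main} the new proof shows the following.
\begin{itemize}
\item The relaxed minimizers converge because a bounded monotone sequence of numbers converges and $\U$ is complete. The same two facts account for their existence.
\item The boundary operator and the weights matter only through Eq.\eqref{Chain}. There is no need to approximate $J'(\ub)$ by combinations of the boundary functionals.
\item The error is controlled by the gap in the values of the functional: Eq.\eqref{Tri} below gives $c\big(\frac13\|\ub-\ub_s\|\big)\le J(\ub)-J(\ub_s)$ for $s\ge s_0$.
\end{itemize}
Like the theorems of \cite{JK}, these results concern the solutions and the values of $J$. They say nothing about convergence of the multipliers.

\section*{Appendix: Proofs}
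\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of {\bf Lemma \ref{Dense}}]
Let $\D$ be the span of all $\phi_i$. The subspace $\G\D$ is dense in $\G\U\subset\R^s$, and hence equal to it. By choosing preimages of a basis we get a linear map $R:\G\U\to\D$ with $\G R=I$, which is continuous because its domain is finite dimensional. Given $u\in\Uo$ take $d_n\in\D$ with $d_n\to u$. Then $d_n-R\G d_n$ lies in $\D\cap\Uo$ and tends to $u-R\G u=u$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Finite}}]
In either case $J$ is continuous on $\Uo$. Indeed, in the differentiable case it is lower semicontinuous there by Eq.\eqref{Tan}, and a finite lower semicontinuous convex function on a Banach space is continuous \cite[Proposition 3.3]{Ph}. Continuity and growth give minimizers $u^{(N)}$ on the finite dimensional spaces $\Uo^{(N)}$. By Lemma \ref{Dense} and continuity the values $J(u^{(N)})$ decrease to $m:=\inf_{\Uo}J\ge-\infty$.

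Since $J(u^{(N)})\le J(0)$ the sequence $u^{(N)}$ is bounded. By reflexivity each of its subsequences has a further subsequence with a weak limit $\ub$. For every real $a>m$ the set $\{u\in\Uo\mid J(u)\le a\}$ is closed and convex, hence weakly closed. It contains $u^{(N)}$ for all large $N$, so it contains $\ub$. Therefore $\ub\in\Uo$ and $J(\ub)=m$. Under strict convexity the minimizers are unique, since the midpoint of two would give a smaller value. All the weak limits above then coincide, and the whole sequence converges weakly.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Main}}]
We work in $\Uo_{s_0}$. There $J$ is bounded below on every ball by Eq.\eqref{Tan} with $u=0$, and hence everywhere by the growth condition. Let $u,v$ belong to a subspace $\W\subset\Uo_{s_0}$. Trisect the segment between them by the points $p,q\in\W$, so that $p-u=q-p=v-q$. By Eqs.\eqref{Umon} and \eqref{Tan},
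\begin{equation}\label{Tri}
\begin{split}
c\big(\tfrac13\|u-v\|\big)&\le\langle J'(q)-J'(p),q-p\rangle=\langle J'(p),u-p\rangle+\langle J'(q),v-q\rangle\\
&\le J(u)-J(p)+J(v)-J(q)\le J(u)+J(v)-2\inf_{\W}J.
\end{split}
\end{equation}
In particular, $J$ has at most one minimizer on $\W$.

By Eq.\eqref{Chain} the numbers $m_s:=\inf_{\Uo_s}J$, $s\ge s_0$, are nondecreasing and have a finite limit $m\le\inf_{\Uo}J$. Take any $u_s\in\Uo_s$ with $J(u_s)-m_s\to0$. For $t\ge s$ both $u_s$ and $u_t$ lie in $\Uo_s$, so
$$
c\big(\tfrac13\|u_s-u_t\|\big)\le J(u_s)+J(u_t)-2m_s\xrightarrow[t\ge s\to\infty]{}m+m-2m=0.
$$
Since $c$ is nondecreasing and positive away from $0$, the sequence $u_s$ is Cauchy. Its limit $\ub$ lies in each of the closed subspaces $\Uo_s$, and hence in $\Uo$. By Eq.\eqref{Tan},
$$
J(\ub)\le J(u_s)-\langle J'(\ub),u_s-\ub\rangle\xrightarrow[s\to\infty]{}m\le\inf_{\Uo}J.
$$
Thus $\ub$ is the minimizer on $\Uo$, and $J(\ub)=m$.

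For a fixed $s\ge s_0$ the previous paragraph applies equally to the constant chain $\Uo_s\supset\Uo_s\supset\cdots$, and produces the minimizer $\ub_s$ on its intersection $\Uo_s$. In the original chain we may therefore choose $u_s=\ub_s$, which gives $\ub_s\to\ub$ and $J(\ub_s)=m_s\to J(\ub)$.
\end{proof}

\begin{proof}[Proof of {\bf Corollary \ref{Double}}]
As in the proof of Theorem \ref{Finite}, $J$ is continuous on $\Uo_{s_0}$ and has a minimizer on the finite dimensional space $\Uo_s^{(N)}$. It is unique by Eq.\eqref{Tri}. Lemma \ref{Dense} applied to the operator $u\mapsto(\langle\psi_j,\G u\rangle)_{j\le s}$ shows that $J(u_s^{(N)})\to J(\ub_s)$ as $N\to\infty$. Then $u_s^{(N)}\to\ub_s$ by Eq.\eqref{Tri} with $\W=\Uo_s$.

The distance condition is necessary because $u_s^{(N_s)}\in\Uo_s^{(N_s)}$. If it holds, pick $v_s\in\Uo_s^{(N_s)}$ with $v_s\to\ub$. Then $J(\ub_s)\le J(u_s^{(N_s)})\le J(v_s)$, and both outer terms tend to $J(\ub)$. So the last sentence of Theorem \ref{Main} applies to $u_s=u_s^{(N_s)}$.
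\end{proof}

\end{document}
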